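\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{eg}{Example}

\title{On Ritz and refined Ritz residual norms: a short proof of an upper
bound and a correction of a lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \cite{R} encloses the residual norm of a refined Ritz
vector between two quantities supplied by the least squares and line search
method. This paper gives a short proof of the upper bound in full generality.
The lower bound is false as stated: it fails for a symmetric integer matrix of
order four. We prove it, with its original constant, when the angle $\varphi$
between the Ritz and refined Ritz vectors satisfies $\tan\varphi\le 19$.
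The number $19$ cannot be replaced by $19.4$.
\end{abstract}

\section{Introduction}
A projection method for a large eigenvalue problem builds a subspace of small
dimension and extracts approximate eigenpairs from it. The standard extraction
is the Rayleigh-Ritz procedure. The refined projection method of Jia \cite{J97}
keeps the Ritz value and replaces the Ritz vector by a unit vector of least
residual norm. The least squares and line search (LLS) method of Ravibabu and
Singh \cite{RS18,RS20} lies between the two. It computes a least squares
correction to the Ritz vector and takes an optimal step along that correction.

It is natural to ask whether the LLS method predicts the gain from refinement.
Let $r$ and $\sigma$ be the Ritz and refined residual norms, $d$ the norm of
the correction, and $\tau$ the step length. The main result of Ravibabu
\cite[Theorem~8]{R} asserts that
\begin{equation}\label{claim}
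\frac{(\tau-1)\,r^2}{\tau\,(1+14\tau^2d^2)}\;\le\;\sigma^2\;\le\;
\frac{r^2}{1+\tau d^2}.
\end{equation}
The argument given there assumes that the Ritz and refined Ritz vectors are not
orthogonal. It passes through two auxiliary functions, the relative positions
of three roots, and an inequality checked by plotting.

The assertion \eqref{claim} cannot be proved in full, because its left
inequality is false, even for non-orthogonal vectors. In fact, no positive
function of $r$, $d$ and $\tau$ is a lower bound for $\sigma$ in general.
We prove the right inequality with no condition on the angle $\varphi$ between
the two vectors. We prove the left inequality when $\tan\varphi\le19$, which
covers all angles up to $86.98^\circ$, and we show that it can fail at an angle
below $87.05^\circ$. The proofs of both bounds need only the optimality
conditions of the methods and elementary inequalities.

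Section~2 fixes the notation, and Section~3 relates the residual norms.
Section~4 proves the corrected theorem. Section~5 contains the counterexamples
and locates the error in \cite{R}. Section~6 closes with a comparison with
earlier work.

\section{The three extraction methods}
Let $A$ be a real or complex matrix of order $n$, and let $V$ be an $n\times k$
matrix with orthonormal columns. All norms are Euclidean. The Rayleigh-Ritz
method takes an eigenpair $(\theta,y)$ of $H=V^*AV$, with $\|y\|=1$, and
returns the Ritz pair $(\theta,Vy)$. Put
\[
M=V^*(A-\theta I)^*(A-\theta I)V,\qquad\mbox{so that}\qquad
x^*Mx=\|(A-\theta I)Vx\|^2 .
\]
The Ritz residual norm $r$ is given by $r^2=y^*My$.

A refined Ritz vector is $Vz_R$, where $z_R$ is a unit eigenvector for the
smallest eigenvalue $\sigma^2$ of $M$. If this eigenvalue is multiple, any such
$z_R$ may be used. The angle $\varphi\in[0,\pi/2]$ is defined by
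$\cos\varphi=|z_R^*y|$.

The LLS method first finds the vector $w\perp y$ that minimizes
$(y+w)^*M(y+w)$. This vector is written $(I-yy^*)z$ in \cite{R}. Set
\[
K=(y+w)^*M(y+w),\qquad b=w^*Mw,\qquad d=\|w\|.
\]
The line search then finds a vector $s=y+\tau w$ that minimizes the Rayleigh
quotient of $M$ over $\mathrm{span}\{y,w\}$. We denote the minimum by $\rho$.

If $w=0$, or if $\sigma=0$ and $\varphi<\pi/2$, one can take $\tau=1$, and
\eqref{claim} is obvious. The value $\tau=1$ is set aside in \cite{R} as well.
The upper bound is also obvious whenever $\sigma=0$. We therefore assume from
now on that
\begin{equation}\label{standing}
\sigma>0\quad\mbox{and}\quad w\ne0 .
\end{equation}
Then $M$ is positive definite, and $r$, $K$, $b$, $d$ and $\rho$ are positive.

\section{Relations among the residual norms}
The first two lemmas record the optimality conditions of the two LLS steps.
These conditions also appear in \cite[Section~3]{R}. We derive them directly,
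so that nothing below depends on that paper.

\begin{lem}\label{ls}
The least squares correction satisfies
\begin{equation}\label{normal}
M(y+w)=Ky,\qquad y^*Mw=-b,\qquad K=r^2-b .
\end{equation}
\end{lem}
\begin{proof}
By the normal equations, $M(y+w)$ is orthogonal to $y^\perp$, so it is a
multiple of $y$. Taking inner products with $y+w$, $w$ and $y$ gives the three
equations in turn.
\end{proof}

The next lemma expresses $\rho$ and $K$ through the three numbers $r$, $d$ and
$\tau$.

\begin{lem}\label{line}
The step length $\tau$ exists, is real, and exceeds $1$. Moreover,
\begin{equation}\label{rho}
\rho=\frac{(\tau-1)\,r^2}{\tau-1+\tau^2d^2},\qquad K=\rho\,(1+\tau d^2).
\end{equation}
\end{lem}
\begin{proof}
A minimizer $s$ of the Rayleigh quotient over $\mathrm{span}\{y,w\}$ satisfies
$(M-\rho I)s\perp y,w$. It is not a multiple of $w$, since
$y^*(M-\rho I)w=-b\neq0$. Hence it can be scaled to $s=y+\tau w$, and the two
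orthogonality relations become
\begin{equation}\label{galerkin}
r^2=\rho+\tau b,\qquad (\tau-1)\,b=\rho\tau d^2 .
\end{equation}
As $\rho\le r^2$, the first shows that $\tau$ is real and nonnegative. The
second then forces $\tau>1$. Finally,
\begin{gather*}
(\tau-1)r^2=(\tau-1)\rho+\tau(\tau-1)b=\rho\,(\tau-1+\tau^2d^2),\\
K=r^2-b=\rho+(\tau-1)b=\rho\,(1+\tau d^2).\qedhere
\end{gather*}
\end{proof}

We now bring in the refined vector. The lower bound in the following theorem is
the known tangent bound for a Rayleigh quotient \cite[(2.2)]{ZAK}, applied to
$M^{-1}$. Its proof is included.

\begin{thm}\label{two}
Under \eqref{standing},
\begin{equation}\label{twosided}
\frac{K}{1+d\tan\varphi}\;\le\;\sigma^2\;\le\;\rho=\frac{K}{1+\tau d^2},
\end{equation}
where the left side is read as $0$ if $\varphi=\pi/2$.
\end{thm}
\begin{proof}
We have $\sigma^2\le\rho$ because $\rho$ is a Rayleigh quotient of $M$.
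If $\varphi<\pi/2$, scale $z_R$ to the form $y+p$ with $p\perp y$. Then
$\|p\|=\tan\varphi$, and \eqref{normal} gives
\[
K=(y+p)^*M(y+w)=\sigma^2(1+p^*w)\le\sigma^2(1+d\tan\varphi).\qedhere
\]
\end{proof}

\section{Main results}
Only a scalar inequality is needed to pass from Theorem~\ref{two} to the
corrected form of \eqref{claim}.

\begin{thm}\label{main}
Let $(\theta,Vy)$ be a Ritz pair of $A$, and assume \eqref{standing}.
\begin{itemize}
\item[a)] For every value of $\varphi$, we have
$\displaystyle\sigma^2\le\frac{r^2}{1+\tau d^2}$.
\item[b)] If $\tan\varphi\le19$, then
$\displaystyle\sigma^2\ge\frac{(\tau-1)\,r^2}{\tau\,(1+14\tau^2d^2)}$.
\end{itemize}
\end{thm}
\begin{proof}
a) This follows from \eqref{twosided} and $K\le r^2$.

b) Put $N=\tau-1+\tau^2d^2$, so that $N+1=\tau(1+\tau d^2)$. By \eqref{rho} and
\eqref{twosided},
\[
\frac{(\tau-1)\,r^2}{\tau}=\frac{NK}{N+1}\le\frac{N(1+19d)}{N+1}\,\sigma^2 .
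\]
So it suffices to show that $N(1+19d)\le(N+1)(1+14\tau^2d^2)$, that is,
\begin{equation}\label{scalar}
19\,dN\le X+Y,\qquad\mbox{where}\quad X=14\tau^3d^2,\quad Y=1+14\tau^4d^4 .
\end{equation}
The Cauchy-Schwarz inequality gives
$N^2\le\bigl((\tau-1)^2+\frac1{14}\bigr)Y$. Also
\[
13\tau^3-84\Bigl((\tau-1)^2+\frac1{14}\Bigr)
=13(\tau-1)(\tau-3)^2+(7\tau^2-27\tau+27)>0,
\]
since $\tau>1$ and the last quadratic has discriminant $-27$. Therefore
\[
(19\,dN)^2\le\frac{361\cdot13}{84}\,\tau^3d^2\,Y\le56\,\tau^3d^2\,Y
=4XY\le(X+Y)^2,
\]
which proves \eqref{scalar}.
\end{proof}

The purpose of \eqref{claim} is to estimate $\sigma$ without computing $z_R$.
The following sufficient condition retains this feature, as it involves only
Rayleigh-Ritz data. Its proof is the usual $\sin\theta$ argument of Davis and
Kahan \cite{DK}.

\begin{cor}\label{gap}
Assume \eqref{standing}, and let $\gamma$ be the second smallest singular value
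of $H-\theta I$. If $r\le0.998\,\gamma$, then both inequalities in
\eqref{claim} hold.
\end{cor}
\begin{proof}
Since $(H-\theta I)y=0$ and $H-\theta I=V^*(A-\theta I)V$, we have
\[
\gamma\sin\varphi\le\|(H-\theta I)z_R\|\le\sigma\le r .
\]
Thus $\sin^2\varphi\le0.998^2<361/362$, and so $\tan\varphi<19$.
\end{proof}

For Hermitian $A$, the number $\gamma$ is the distance from $\theta$ to the
other Ritz values, counted with multiplicity.

\section{Counterexamples}
This section shows that Theorem~\ref{main}(b) needs its hypothesis. The first
subsection refutes the unrestricted lower bound. The second shows that the
permitted range of angles is nearly the largest possible. We write $e_j$ for
the coordinate vectors.

\subsection{Failure of the unrestricted lower bound}
The following example can be checked by hand.

\begin{eg}\label{four}
For $\lambda\ge8$, let
\[
A=\begin{pmatrix}
0&0&0&2\\ 0&0&2&-3\\ 0&2&2\lambda&-3\lambda\\ 2&-3&-3\lambda&0
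\end{pmatrix},\qquad V=[e_1\ e_2\ e_3].
\]
Then $\theta=0$ is a simple Ritz value, $y=e_1$ and $r=2$. With
$\xi=x_2+\lambda x_3$, we have
\[
x^*Mx=\|AVx\|^2=4|x_3|^2+4|\xi|^2+|2x_1-3\xi|^2 .
\]
This form is positive definite, so $\sigma>0$. For $x_1=1$ it is least at
$x_3=0$, $\xi=6/13$. Hence $w=\frac6{13}e_2$. On $\mathrm{span}\{e_1,e_2\}$ the
form has the matrix
$\left(\begin{smallmatrix}4&-6\\-6&13\end{smallmatrix}\right)$, whose
eigenvalues are $1$ and $16$. An eigenvector for $1$ is $(1,\frac12)^T$, so
$\tau d=\frac12$ and $\tau=\frac{13}{12}$. For every $\lambda$, the left side
of \eqref{claim} is therefore
\[
\frac1{13}\cdot\frac{4}{1+14/4}=\frac8{117}.
\]
But the test vector $x=(0,-\lambda,1)^T$ gives
\[
\sigma^2\le\frac4{1+\lambda^2}\le\frac8{130}<\frac8{117}.
\]
So the lower bound in \eqref{claim} is false. Letting $\lambda\to\infty$ shows
that no positive function of $r$, $d$ and $\tau$ can replace it.
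\end{eg}

The example meets the assumptions $\tau\ne1$ and $z_R^*y\ne0$ of \cite{R}.
Indeed, \eqref{normal} gives $\sigma^2z_R^*(y+w)=Kz_R^*y$. If $z_R$ were
orthogonal to $y$, it would be orthogonal to $w$, and hence a multiple of
$e_3$. This is impossible, as $e_3^*Me_3=4+13\lambda^2>\sigma^2$.
The subspace is even a Krylov subspace: for
$v=(3,\,2+2\lambda^2,\,-2\lambda,\,0)^T$, it is spanned by $v$,
$Av=(0,-4\lambda,4,0)^T$ and $A^2v=8e_2$.

The argument of \cite{R} breaks down in the proof of its Theorem~7. In the
notation used there, in which $z$ is a scalar, put
$\Delta=f(2\alpha_6-\tau)-f(\alpha_7)$ and $\delta=\alpha_7-(2\alpha_6-\tau)$.
The relation $\Delta=(\Delta/z+\delta)\alpha_6z/\alpha_3$ is rearranged as
$\Delta(\alpha_3-\alpha_6)/\alpha_6=\delta\alpha_6z/\alpha_3$, whereas the
denominator on the left should be $\alpha_3$. The corrected relation only
restates the slope of the affine function $f$. It does not give $\delta=0$,
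from which the constant $14$ is derived.

\subsection{Sharpness}
The next theorem is a converse to Theorem~\ref{two}. It shows that every value
strictly between the two bounds in \eqref{twosided} occurs.

\begin{thm}\label{converse}
Let $r,d,\sigma,t>0$ and $\tau>1$ be given numbers. Define $\rho$ and $K$ by
\eqref{rho}, and suppose that $K/(1+dt)<\sigma^2<\rho$. Then there are a real
symmetric matrix $A$ of order $6$ and a subspace of dimension $3$ whose
smallest Ritz value is simple and yields these values of $r$, $d$, $\tau$ and
$\sigma$, with $\tan\varphi=t$.
\end{thm}
\begin{proof}
Put $b=\rho\tau d^2/(\tau-1)$. Then \eqref{galerkin} holds and $K=r^2-b$, so
\[
G=\begin{pmatrix}r^2&-b/d\\-b/d&b/d^2\end{pmatrix}
\quad\mbox{satisfies}\quad
G\binom1d=\binom K0,\qquad G\binom1{\tau d}=\rho\binom1{\tau d}.
\]
As $\rho<r^2$, the number $\rho$ is the smaller eigenvalue of $G$. Hence
$G-\sigma^2I$ is positive definite. Define $a$ by $K=\sigma^2(1+ad)$. The
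hypothesis gives $0<a<t$. Set
\[
c=\sqrt{t^2-a^2},\qquad
E=\begin{pmatrix}1&0&-1/c\\0&1&-a/c\end{pmatrix},\qquad
M=\sigma^2I+E^T(G-\sigma^2I)E .
\]
The kernel of $E$ is spanned by $(1,a,c)^T$. So $\sigma^2$ is the smallest
eigenvalue of $M$, it is simple, and its eigenvector makes an angle of tangent
$t$ with $e_1$. The leading block of order $2$ of $M$ is $G$. Since
$(G-\sigma^2I)(1,d)^T=\sigma^2d\,(a,-1)^T$, we also have
\[
M(1,d,0)^T=\sigma^2(1,d,0)^T+\sigma^2d\,(a,-1,0)^T=Ke_1 .
\]
Thus, for $y=e_1$, we have $y^*My=r^2$, the normal equations are solved by
$w=de_2$, and the step length is $\tau$.

It remains to obtain $M$ and $y$ from a Ritz pair. Take
\[
D=\mathrm{diag}\Bigl(0,\frac\sigma2,\frac\sigma2\Bigr),\qquad
R=(M-D^2)^{1/2},\qquad
A=\begin{pmatrix}D&R\\R&0\end{pmatrix},\qquad V=\binom I0 .
\]
Here $M-D^2$ is positive definite. Then $H=D$, the smallest Ritz value
$\theta=0$ is simple with $y=e_1$, and $V^TA^2V=D^2+R^2=M$.
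\end{proof}

\begin{eg}\label{threshold}
Take $\tau=3$, $d=1/20$ and $r^2=809/2$, so that $\rho=400$ and $K=403$.
Theorem~\ref{converse} applies with $t=19.4$ and $\sigma^2=205$, because
$403/1.97<205<400$. The left side of \eqref{claim} equals $161800/789$, which
exceeds $205$. Hence Theorem~\ref{main}(b) becomes false if $19$ is replaced by
$19.4$, even for the smallest Ritz value of a real symmetric matrix.
\end{eg}

\section{Conclusions}
The upper bound of \cite[Theorem~8]{R} follows at once from the identity
$K=\rho(1+\tau d^2)$. Its lower bound is false in general. It is true when
$\tan\varphi\le19$, and in particular when $r\le0.998\,\gamma$.

The closest earlier work is \cite{R} itself. Equivalent forms of
\eqref{normal}, of \eqref{galerkin} and of the identity $K=\sigma^2(1+p^*w)$
are found there, and the upper bound in \eqref{twosided} corresponds to its
Theorem~5. What is added here is the short derivation, the angle condition
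under which the lower bound survives, and the counterexamples.

Jia \cite{J04} had already compared the Ritz and refined residual norms by
means of the angle $\varphi$ and singular values of $(A-\theta I)V$, and Jia
and Zheng \cite{JZ} extended such comparisons to nonlinear eigenvalue problems.
The comparison of $K$ with $\sigma^2$ is also one between a least squares and a
total least squares distance, a subject studied by Paige and Strako\v{s}
\cite{PS}. Example~\ref{four} shows that some further information, such as an
angle or a gap, is unavoidable: the numbers $r$, $d$ and $\tau$ alone bound the
refined residual norm only from above.

\end{document}
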